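\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem*{FCLT}{Martingale functional central limit theorem}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
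\newcommand{\oW}{\overline{W}}
\newcommand{\id}{\mathrm{ideal}}
\newcommand{\MTM}{\mathrm{MTM}}
\newcommand{\TV}{\mathrm{TV}}

\allowdisplaybreaks

\begin{document}

\title{Scaling limits for multiple-try Metropolis\\ through rotational symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple-try Metropolis (MTM) picks its proposal from several weighted candidates. With infinitely many candidates, it becomes a Metropolis--Hastings algorithm called the \textit{ideal} scheme. For a standard normal target, \citet{GMZ} found the high-dimensional diffusion limits of the globally-balanced and locally-balanced ideal schemes, and gave conditions under which MTM has the same limits. We give short proofs of these theorems. The idea is to follow the direction of the chain instead of its position. By rotational symmetry, the drift of the direction is exactly linear, and a single scalar determines both the drift and the noise. The acceptance probability is therefore never differentiated, and one computation covers both weight functions and all the admissible step sizes. The passage to MTM rests on an exact identity for the resampling error and on a coupling. The method also weakens the conditions on the number of candidates: for step sizes of order $d^{-1/2}$ in dimension $d$, it is enough that this number tends to infinity.
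\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Multiple-try Metropolis}\label{sec:MTM}

This paper concerns the \textit{multiple-try Metropolis} (MTM) algorithm of \citet{LLW}. Let $\pi$ be a strictly positive target density on $\R^d$, let $q_\sigma(\bx,\cdot\,)$ be a proposal density with scale parameter $\sigma$, and let $w$ be a strictly positive weight function. From a state $\bx$, a transition with $N$ candidates goes as follows:
\begin{enumerate}
 \item draw independent candidates $\by_1,\ldots,\by_N$ from $q_\sigma(\bx,\cdot\,)$;
 \item choose an index $J$, giving to $j$ a probability proportional to $w(\bx,\by_j)$;
 \item draw independent reference points $\bz_1,\ldots,\bz_{N-1}$ from $q_\sigma(\by_J,\cdot\,)$;
 \item move to $\by_J$ with probability
 \begin{equation}\label{eq:alpha}
  \alpha(\bx,\by_J):=1\wedge
  \frac{\pi(\by_J)\,q_\sigma(\by_J,\bx)\,w(\by_J,\bx)\Big/\Big(w(\by_J,\bx)+\sum_{i=1}^{N-1}w(\by_J,\bz_i)\Big)}
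       {\pi(\bx)\,q_\sigma(\bx,\by_J)\,w(\bx,\by_J)\Big/\sum_{i=1}^{N}w(\bx,\by_i)},
 \end{equation}
 and otherwise stay at $\bx$.
\end{enumerate}
The notation $\alpha(\bx,\by_J)$ suppresses the other candidates and the reference points. The two weight functions of main interest are
\begin{equation}\label{eq:weights}
 w(\bx,\by)=\big(\pi(\by)/\pi(\bx)\big)^{\beta},\qquad \beta\in\{1,1/2\}.
\end{equation}
In the terminology of \citet{Zanella}, $\beta=1$ is \textit{globally balanced} (GB) and $\beta=1/2$ is \textit{locally balanced} (LB).

\subsection{Scaling limits and their proofs}\label{sec:background}

The paper of \citet{GMZ}, abbreviated GMZ below, has three theorems in its main text. The first says that, in a fixed dimension, MTM approaches an \textit{ideal} Metropolis--Hastings (MH) scheme as $N\to\infty$. The second is the central one. It says that, for a standard normal target, one coordinate of the ideal scheme converges to a Langevin diffusion as $d\to\infty$, with critical step size $d^{-1/2}$ for GB weights and $d^{-1/6}$ for LB weights. The third transfers this limit to MTM when $N$ grows fast enough with $d$.

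GMZ prove the scaling limit by convergence of generators, in the tradition of \citet{RGG} and \citet{RR}. Most of the work goes into the drift, because acceptance is correlated with the move of the observed coordinate. They expand the acceptance probability in that coordinate, and then control the indicator functions that come from differentiating a minimum. Their transfer to MTM goes through positive and negative moments of the weights.

Other routes to scaling results are known. \citet{MPS} approximate the drift and the noise and then use an invariance principle, while \citet{ZBK} use Mosco convergence of Dirichlet forms. \citet{VK} and \citet{DSZ} obtain limiting acceptance rates and jumping distances from the symmetry of the MH ratio. For MTM, \citet{BDM} derive diffusion limits with $N$ fixed, \citet{CPW} compare MTM with the ideal scheme through Poincar\'e inequalities, and \citet{GHKM} treat $N\to\infty$ on general state spaces with a uniform law of large numbers.

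Our proof removes the drift computation. The algorithms commute with rotations, so a step turns the unit vector $\bX/\|\bX\|$ by some angle, in a direction that is uniformly distributed \emph{whatever the angle and whether or not the proposal is accepted}. Each coordinate of this unit vector is then an autoregression, and it only remains to find the typical size of the angle. The one substantial result that we quote is the martingale functional central limit theorem. No result of GMZ is used.

\subsection{Organization of the paper}\label{sec:organization}

Section~\ref{sec:ideal} compares MTM with the ideal scheme in a fixed dimension. Section~\ref{sec:stationarity} presents the scaling limit, its transfer to MTM, and an improved condition on $N$. Theorems~\ref{thm:fixed}, \ref{thm:scaling} and \ref{thm:MTM} correspond to the theorems of GMZ with the same numbers. Section~\ref{sec:discussion} comments on the scope of the method. All proofs are in Appendix~\ref{sec:proofs}. The proof of Theorem~\ref{thm:scaling}, in Appendix~\ref{sec:proof2}, can be read on its own.

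Several ingredients come from earlier work. The Ornstein--Uhlenbeck process is a classical limit of projected motion on a large sphere; see \citet{McKean} and \citet{Skipper}. \citet{SR} use spherical symmetry to compute acceptance rates and jumping distances of random-walk Metropolis. The closest result that we know to our Proposition~\ref{prop:sphere} is due to \citet{SG}. For a sampler constrained to a sphere, they show that a coordinate orthogonal to the axis of symmetry diffuses at a speed equal to the limiting geodesic squared jumping distance. The Gaussian form of the ideal proposal appears in GMZ and in \citet{CPW}, who also compute moments of the normalized weights; we rederive what we need. Writing an acceptance probability with an involution is standard \citep{Tierney,GHKM}. Our comparison of kernels is in the spirit of those made for pseudo-marginal chains by \citet{AR} and \citet{AV}.

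\section{Ideal schemes and the resampling error}\label{sec:ideal}

As in GMZ, we assume that $\Z(\bx):=\int w(\bx,\by)\,q_\sigma(\bx,\by)\,\d\by$ is finite. The ideal scheme is the MH algorithm with proposal density and acceptance probability
\[
 Q_{w,\sigma}(\bx,\by):=\frac{w(\bx,\by)\,q_\sigma(\bx,\by)}{\Z(\bx)},\qquad
 \alpha_{\id}(\bx,\by):=1\wedge\frac{\pi(\by)\,Q_{w,\sigma}(\by,\bx)}{\pi(\bx)\,Q_{w,\sigma}(\bx,\by)}.
\]
We write $P_{\id}$ for its kernel, $P_N$ for that of MTM, and $\|\mu-\mu'\|_{\TV}:=\sup_A|\mu(A)-\mu'(A)|$. Under $\E_\bx$ the current state $\bX$ equals $\bx$, and under $\E$ it has distribution $\pi$. Given the candidates $\bY_1,\ldots,\bY_N$, define
\[
 W_i:=\frac{w(\bX,\bY_i)}{\Z(\bX)},\qquad \oW:=\frac1N\sum_{i=1}^NW_i,\qquad
 \varepsilon_N(\bx):=\E_\bx|\oW-1|,\qquad \varepsilon_N:=\E|\oW-1|.
\]
Conditionally on $\bX$, the $W_i$ are independent and identically distributed with mean one. Hence
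\begin{equation}\label{eq:CS}
 \varepsilon_N(\bx)\le\sqrt{\E_\bx[W_1^2]/N},\qquad \varepsilon_N\le\sqrt{\E[W_1^2]/N}.
\end{equation}
These quantities control all the differences between the two algorithms that we need.

\begin{Proposition}\label{prop:compare}
 The following hold for every $N\ge1$.
 \begin{description}
  \item[(a)] For every $\bx$, $\E_\bx|W_1/\oW-W_1|=\varepsilon_N(\bx)$, and the distribution of $\bY_J$ is within $\varepsilon_N(\bx)/2$ of $Q_{w,\sigma}(\bx,\cdot\,)$ in total variation.
  \item[(b)] $\E|\alpha(\bX,\bY_J)-\alpha_{\id}(\bX,\bY_J)|\le2\varepsilon_N$.
  \item[(c)] Both kernels preserve $\pi$, and $\E\|P_N(\bX,\cdot\,)-P_{\id}(\bX,\cdot\,)\|_{\TV}\le2\varepsilon_N$. Started from $\pi$, the two chains can be coupled to agree at times $0,\ldots,n$ with probability at least $1-2n\varepsilon_N$.
 \end{description}
\end{Proposition}

Convergence in a fixed dimension follows directly, without the moment, continuity and domination assumptions of GMZ.

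\begin{Theorem}\label{thm:fixed}
 As $N\to\infty$,
 \begin{enumerate}
  \item for every $\bx$, the distribution of $\bY_J$ converges to $Q_{w,\sigma}(\bx,\cdot\,)$ in total variation, and the distance is at most $\frac12\sqrt{\E_\bx[W_1^2]/N}$;
  \item when both chains start from $\pi$, the finite-dimensional distributions of MTM converge in total variation to those of the ideal scheme, so that the chains converge weakly.
 \end{enumerate}
\end{Theorem}

Part 1 gives the rate $1/\sqrt N$ at each state where $\E_\bx[w(\bx,\bY_1)^2]<\infty$. The proof of GMZ also uses the finiteness of this conditional moment at the state considered, which their fourth-moment assumption ensures for $\pi$-almost every state.

\section{Behaviour at stationarity in high dimensions}\label{sec:stationarity}

We now work in the high-dimensional setting of GMZ. The weights are those in \eqref{eq:weights}, and
\begin{equation}\label{eq:setting}
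 \pi=\mathcal N(\mathbf 0,\I_d),\qquad q_{\sigma_d}(\bx,\cdot\,)=\mathcal N(\bx,\sigma_d^2\,\I_d),\qquad \sigma_d=\ell/d^{\tau},
\end{equation}
for constants $\ell,\tau>0$. All chains start from $\pi$. We set $h:=d^{-2\tau}$, and let $Z_{d,\id}(t)$ and $Z_{d,\MTM}(t)$ be the first coordinates of the ideal and MTM chains after $\lfloor t/h\rfloor$ steps. Weak convergence of processes refers to the Skorokhod topology on $[0,\infty)$, and $\Phi$ is the standard normal distribution function.

For $v>0$, the \textit{Langevin diffusion with speed $v$} is the solution of
\[
 \d Z(t)=-\frac v2\,Z(t)\,\d t+\sqrt v\,\d B(t),\qquad Z(0)\sim\mathcal N(0,1),
\]
where $B$ is a standard Brownian motion independent of $Z(0)$. This is the stationary Ornstein--Uhlenbeck process, that is, the continuous centred Gaussian process with covariance $\e^{-v|t-t'|/2}$.

\subsection{Diffusion limits of the ideal schemes}\label{sec:scaling}

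The main theorem is the following.

\begin{Theorem}\label{thm:scaling}
 Assume \eqref{eq:setting}, with either $\beta=1/2$ and $\tau\ge1/6$, or $\beta=1$ and $\tau\ge1/2$. As $d\to\infty$, $\{Z_{d,\id}(t):t\ge0\}$ converges weakly to the Langevin diffusion with speed $\ell^2\vartheta_{w,\tau}(\ell)$, where
 \[
  \vartheta_{w,\tau}(\ell):=\begin{cases}
   2\Phi(-\ell^3/8)&\text{if $\beta=1/2$ and $\tau=1/6$,}\\
   2\Phi(-\ell/2)&\text{if $\beta=1$ and $\tau=1/2$,}\\
   1&\text{in the other cases.}
  \end{cases}
 \]
\end{Theorem}

We deduce it from a statement that involves no accept--reject mechanism. Call a kernel $P$ on $\R^d$ \textit{equivariant} if $P(O\bx,OA)=P(\bx,A)$ for all orthogonal matrices $O$, states $\bx$ and Borel sets $A$. Under \eqref{eq:setting}, both $P_{\id}$ and $P_N$ are equivariant, since $\pi$, $q_{\sigma_d}$ and $w$ are unchanged when the same $O$ is applied to all their arguments.

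\begin{Proposition}\label{prop:sphere}
 For each $d\ge2$, let $\{\bX(m):m\ge0\}$ be a stationary Markov chain with marginal distribution $\mathcal N(\mathbf 0,\I_d)$ and an equivariant kernel. Let $\delta$ be one minus the cosine of the angle between $\bX(0)$ and $\bX(1)$. Suppose that, for some $v>0$,
 \begin{equation}\label{eq:conditions}
  \E\big|\E[\delta\mid\bX(0)]-vh/2\big|=o(h)\qquad\text{and}\qquad\E[\delta^2]=o(h)
 \end{equation}
 as $d\to\infty$. Then the first coordinate of $\{\bX(\lfloor t/h\rfloor):t\ge0\}$ converges weakly to the Langevin diffusion with speed $v$.
\end{Proposition}

In the ideal scheme, the proposed angle is close to $\sigma_d$ and the proposal is accepted with probability close to $\vartheta_{w,\tau}(\ell)$. This is why \eqref{eq:conditions} holds with $v=\ell^2\vartheta_{w,\tau}(\ell)$.

\subsection{From the ideal schemes to MTM}\label{sec:transfer}

Let MTM use $N=N_d$ candidates, rounded up to an integer when necessary. With $u:=\beta\sigma_d^2$, define
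\begin{equation}\label{eq:rho}
 \varrho_1(d):=\left(\frac{(1+u)^3}{1+(3-2\beta)u+2u^2}\right)^{d/4},\qquad \varrho_2(d):=2\varrho_1(d).
\end{equation}

\begin{Theorem}\label{thm:MTM}
 Assume \eqref{eq:setting}, with $\beta\in\{1,1/2\}$. For every $d\ge1$,
 \begin{align}
  \E\left[d^{2\tau}\left|\frac{w(\bX,\bY_1)}{\frac1{N_d}\sum_{i=1}^{N_d}w(\bX,\bY_i)}-\frac{w(\bX,\bY_1)}{\E[w(\bX,\bY_1)\mid\bX]}\right|\right]&\le\frac{d^{2\tau}}{N_d^{1/2}}\,\varrho_1(d),\label{eq:bound1}\\
  \E\big[d^{2\tau}|\alpha(\bX,\bY_J)-\alpha_{\id}(\bX,\bY_J)|\big]&\le\frac{d^{2\tau}}{N_d^{1/2}}\,\varrho_2(d).\label{eq:bound2}
 \end{align}
 As $d\to\infty$, the following hold.
 \begin{enumerate}
  \item If $\tau\ge1/2$, then $\varrho_1(d)$ and $\varrho_2(d)$ have positive finite limits, and both expectations tend to $0$ for $N_d=d^{4\tau(1+\rho)}$ with any $\rho>0$.
  \item If $\tau<1/2$, then $\varrho_1(d)$ and $\varrho_2(d)$ tend to infinity, and both expectations tend to $0$ for $N_d=(1+\nu)^d$ with any $\nu>0$.
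  \item If the expectation in \eqref{eq:bound1} tends to $0$ and $(\beta,\tau)$ is as in Theorem~\ref{thm:scaling}, then $\{Z_{d,\MTM}(t):t\ge0\}$ converges weakly to the diffusion of that theorem.
 \end{enumerate}
\end{Theorem}

Expanding the logarithm of \eqref{eq:rho} at $u=0$ gives
\begin{equation}\label{eq:rho_asymp}
 \log\varrho_1(d)=\tfrac12\,\beta^2\sigma_d^2\,d\,\big(1+O(\sigma_d^2)\big)\sim\tfrac12\,\beta^2\ell^2d^{1-2\tau}.
\end{equation}
GMZ display their bounds for $\beta=1$. Their $\varrho_1$ has logarithm asymptotic to $\frac92\sigma_d^2d$, and their $\varrho_2$ adds to it a term with logarithm asymptotic to $\frac72\sigma_d^2d$. Thus \eqref{eq:bound1} and \eqref{eq:bound2} imply their bounds for large $d$.

GMZ point out that their conditions on $N_d$ may not be tight, and in particular that subquadratic growth may suffice when $\tau=1/2$. Applying Proposition~\ref{prop:sphere} directly to MTM confirms this. The next result is not needed for the three theorems.

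\begin{Corollary}\label{cor:N}
 In the setting of Theorem~\ref{thm:scaling}, $\{Z_{d,\MTM}(t):t\ge0\}$ converges weakly to the diffusion of that theorem whenever $N_d/\varrho_1(d)^2\to\infty$. For $\tau\ge1/2$, this only requires $N_d\to\infty$. For $\beta=1/2$ and $\tau=1/6$, it holds if $N_d\ge\exp(Kd^{2/3})$ with $K>\ell^2/4$.
\end{Corollary}

\section{Discussion}\label{sec:discussion}

For an equivariant chain, the diffusion limit is determined by the conditional mean of one scalar, the squared angular jump. Once this is known, the GB and LB schemes differ only through the coefficient of $\|\by\|^2-\|\bx\|^2$ in the logarithm of the MH ratio. That coefficient is of order $1$ for GB weights and of order $\sigma_d^2$ for LB weights, which accounts for the exponents $1/2$ and $1/6$.

The argument uses the isotropic normal target in an essential way. This is the target assumed in Theorems 2 and 3 of GMZ, so nothing is lost here, but general product targets need other methods. Proposition~\ref{prop:compare}, on the other hand, holds for any target and any weight function with finite $\Z$.

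\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:proof1}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
 (a) The $W_i$ are exchangeable and the ratios $W_i/\oW$ average to one, so
 \[
  \E_\bx\left|\frac{W_1}{\oW}-W_1\right|=\E_\bx\left[\frac{W_1}{\oW}\,|1-\oW|\right]=\E_\bx|1-\oW|.
 \]
 Each label is selected with probability $1/N$, and the labels play symmetric roles. We may therefore condition on $J=1$, which multiplies the joint density of the candidates by $W_1/\oW$. Multiplying it by $W_1$ instead gives the first candidate the density $Q_{w,\sigma}(\bx,\cdot\,)$. The total variation distance is at most half the $L^1$ distance between these two joint densities.

 (b) Consider the measure
 \[
  \mu:=\d\bx\,\d\by_1\prod_{i=2}^Nq_\sigma(\bx,\by_i)\,\d\by_i\prod_{i=1}^{N-1}q_\sigma(\by_1,\bz_i)\,\d\bz_i
 \]
 and the functions $F:=\pi(\bx)\,Q_{w,\sigma}(\bx,\by_1)$ and $f:=F/\oW$. Given $J=1$, the variables in a stationary MTM step have density $f$ with respect to $\mu$. Those in an ideal step, with unused auxiliary variables added, have density $F$.

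 The measure $\mu$ is preserved by swapping $(\bx,\by_2,\ldots,\by_N)$ with $(\by_1,\bz_1,\ldots,\bz_{N-1})$. Let a prime denote composition with this swap. Then \eqref{eq:alpha} reads $\alpha=1\wedge(f'/f)$, and $\alpha_{\id}=1\wedge(F'/F)$. By (a) and the invariance of $\mu$,
 \[
  \Delta:=|f-F|+|f'-F'|\qquad\text{satisfies}\qquad\int\Delta\,\d\mu=2\varepsilon_N.
 \]
 It suffices to show that $f|\alpha-\alpha_{\id}|\le\Delta$ where $f>0$. If $F'\le F$, the left side is at most $|f'-fF'/F|\le|f'-F'|+(F'/F)|F-f|\le\Delta$. If $F'>F$, it equals $(f-f')_+\le(f-F)_++(F'-f')_+\le\Delta$.

 (c) Accepted moves have densities $f\wedge f'$ and $F\wedge F'$. Both are invariant under the swap, so both kernels are $\pi$-reversible. Each kernel puts its remaining mass at the current state. Hence
 \[
  \E\|P_N(\bX,\cdot\,)-P_{\id}(\bX,\cdot\,)\|_{\TV}\le\int|f\wedge f'-F\wedge F'|\,\d\mu\le\int\Delta\,\d\mu=2\varepsilon_N.
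 \]
 Start the chains at the same draw from $\pi$, and couple their transitions maximally for as long as they agree. The ideal chain has distribution $\pi$ at all times, so the first disagreement occurs at any given step with probability at most $2\varepsilon_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
 The $L^1$ law of large numbers gives $\varepsilon_N(\bx)\to0$ for each $\bx$. Since $\varepsilon_N(\bx)\le2$, also $\varepsilon_N\to0$. Apply \eqref{eq:CS} and parts (a) and (c) of Proposition~\ref{prop:compare}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scaling}}\label{sec:proof2}

We use the following special case of Theorem VIII.3.33 of \citet{JS}. Its fourth-moment condition implies the Lindeberg condition stated there.

\begin{FCLT}
 For each $d$, let $\{\zeta_k:k\ge1\}$ be square-integrable martingale differences for a filtration $\{\F_k:k\ge0\}$. Let $C$ be a continuous nondecreasing function with $C(0)=0$. Suppose that, for each $t$ and as $d\to\infty$,
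 \[
  \sum_{k\le t/h}\E[\zeta_k^2\mid\F_{k-1}]\to C(t)\quad\text{in probability},\qquad\sum_{k\le t/h}\E[\zeta_k^4]\to0.
 \]
 Then $\{\sum_{k\le t/h}\zeta_k:t\ge0\}$ converges weakly to $\{B(C(t)):t\ge0\}$.
\end{FCLT}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
 Let $\{\F_m\}$ be the natural filtration of the chain. Set $\bT_m:=\bX(m)/\|\bX(m)\|$, and let $T_m$ be the first coordinate of $\sqrt d\,\bT_m$, so that $\E[T_m^2]=1$. Put
 \[
  \delta_m:=1-\bT_m^\top\bT_{m+1},\qquad\lambda_m:=\E[\delta_m\mid\F_m],\qquad\kappa_m:=\E[\delta_m^2\mid\F_m].
 \]
 By equivariance, $\lambda_m$ and $\kappa_m$ are functions of $\|\bX(m)\|$, and hence are independent of $T_m$. By stationarity, the estimates below are uniform in $m$.

 \textbf{One step.} Decompose the new direction as
 \[
  \bT_{m+1}=(1-\delta_m)\,\bT_m+\sqrt{2\delta_m-\delta_m^2}\;\bxi_m,
 \]
 where $\bxi_m$ is a unit vector orthogonal to $\bT_m$. The orthogonal matrices that fix $\bX(m)$ preserve both $\delta_m$ and the conditional distribution of $\bX(m+1)$. So, given $\F_m$ and $\delta_m$, the vector $\bxi_m$ is uniform among the unit vectors orthogonal to $\bT_m$. (If its coefficient vanishes, we choose it so.) In particular, it has conditional mean zero and covariance $(\I_d-\bT_m\bT_m^\top)/(d-1)$. Taking first coordinates, we find that
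 \[
  \eta_{m+1}:=T_{m+1}-(1-\lambda_m)T_m
 \]
 is a martingale difference, with
 \[
  \E[\eta_{m+1}^2\mid\F_m]=(\kappa_m-\lambda_m^2)\,T_m^2+(2\lambda_m-\kappa_m)\left(1+\frac{1-T_m^2}{d-1}\right).
 \]
 Since $\lambda_m^2\le\kappa_m\le2\lambda_m$, the assumptions \eqref{eq:conditions} give
 \begin{equation}\label{eq:variance}
  \E\big|\E[\eta_{m+1}^2\mid\F_m]-vh\big|\le\E|2\lambda_m-vh|+2\,\E[\kappa_m]+\frac{4\,\E[\lambda_m]}{d-1}=o(h).
 \end{equation}
 The vector $\bT_{m+1}-\bT_m$ has a spherically symmetric distribution and squared length $2\delta_m$, and a coordinate of a uniform unit vector has fourth moment $3/(d(d+2))$. Therefore $\E[(T_{m+1}-T_m)^4]\le12\,\E[\delta^2]$. As $\eta_{m+1}$ is this increment minus its conditional mean,
 \begin{equation}\label{eq:fourth}
  \E[\eta_{m+1}^4]\le16\,\E[(T_{m+1}-T_m)^4]=o(h).
 \end{equation}

 \textbf{Many steps.} Let $a:=\e^{-vh/2}$ and $R_{m+1}:=(1-a-\lambda_m)T_m$. By independence and \eqref{eq:conditions}, $\E|R_{m+1}|\le\E|1-a-\lambda_m|=o(h)$. Solving the recursion $T_{m+1}=aT_m+\eta_{m+1}+R_{m+1}$ gives
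 \begin{equation}\label{eq:solved}
  T_m=a^m\Big(T_0+\sum_{k=1}^ma^{-k}\eta_k+\sum_{k=1}^ma^{-k}R_k\Big).
 \end{equation}
 For $k\le t/h$ we have $a^{-k}\le\e^{vt/2}$, so the maximum over $m\le t/h$ of the absolute value of the last sum tends to $0$ in $L^1$. Next, $\sum_{k\le t/h}a^{-2k}vh\to\e^{vt}-1$. By \eqref{eq:variance} and \eqref{eq:fourth}, the central limit theorem applies to $\zeta_k:=a^{-k}\eta_k$ with $C(t)=\e^{vt}-1$.

 It applies equally after conditioning on $\{T_0\le z\}$, for any $z\in\R$, because this event lies in $\F_0$ and its probability tends to $\Phi(z)>0$. Thus $T_0$ and the martingale converge jointly, to a standard normal variable $Z(0)$ and an independent process $B(\e^{vt}-1)$. By \eqref{eq:solved}, $\{T_{\lfloor t/h\rfloor}:t\ge0\}$ converges weakly to
 \[
  \e^{-vt/2}\big(Z(0)+B(\e^{vt}-1)\big).
 \]
 This continuous centred Gaussian process has covariance $\e^{-v|t-t'|/2}$. It is the representation of the Langevin diffusion with speed $v$ due to \citet{Doob}.

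 \textbf{Restoring the length.} The first coordinate of $\bX(m)$ is $T_m\|\bX(m)\|/\sqrt d$. For $\epsilon\in(0,1)$, the Chernoff bound for a chi-squared variable gives
 \[
  \P\Big(\max_{m\le t/h}\big|\|\bX(m)\|^2/d-1\big|>\epsilon\Big)\le2\,(1+td^{2\tau})\,\e^{-d\epsilon^2/8}\to0.
 \]
 The first coordinate therefore has the same limit as $T_{\lfloor t/h\rfloor}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
 We check \eqref{eq:conditions}, writing $\vartheta:=\vartheta_{w,\tau}(\ell)$. Completing the square in $\exp\{-\beta\|\by\|^2/2-\|\by-\bx\|^2/(2\sigma_d^2)\}$ shows that the ideal proposal is
 \[
  \bY=r\bX+s\bU,\qquad r:=\frac1{1+\beta\sigma_d^2},\qquad s^2:=r\sigma_d^2,
 \]
 where $\bX$ and $\bU$ are independent standard normal vectors. Note that $r\to1$, $s^2\sim\ell^2h$ and $1-r=\beta s^2$. The variable $G:=\bU^\top\bX/\|\bX\|$ is standard normal and independent of $\bX$. The norms of $\bX$, $\bU$ and $\bY$, divided by $\sqrt d$, all tend to $1$ in probability.

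 \textbf{Acceptance probability.} Since $\|\by-r\bx\|^2-\|\bx-r\by\|^2=(1-r^2)(\|\by\|^2-\|\bx\|^2)$, we have $\alpha_{\id}(\bX,\bY)=1\wedge\e^L$, where
 \[
  L=\frac c2\big(\|\bY\|^2-\|\bX\|^2\big),\qquad
  c:=\frac{1-r^2}{s^2}-1=\beta(1+r)-1=\begin{cases}r&\text{if }\beta=1,\\-s^2/4&\text{if }\beta=1/2.\end{cases}
 \]
 Hence $cs\sqrt d$ has a finite limit $b$. It equals $\ell$ if $(\beta,\tau)=(1,1/2)$, it equals $-\ell^3/4$ if $(\beta,\tau)=(1/2,1/6)$, and it is $0$ in the other cases. Substituting $\bY=r\bX+s\bU$ and $1-r^2=(1+c)s^2$ yields
 \[
  L=crs\,\|\bX\|\,G-\frac{c^2s^2}2\,\|\bX\|^2+\frac{cs^2}2\big(\|\bU\|^2-\|\bX\|^2\big).
 \]
 The last term has $L^2$ norm $|c|s^2\sqrt d=O(s)$, so $L-(bG-b^2/2)\to0$ in probability. Splitting the Gaussian integral at the point where the exponent vanishes gives $\E[1\wedge\e^{bG-b^2/2}]=2\Phi(-|b|/2)=\vartheta$, and this identity is trivial when $b=0$. The map $x\mapsto1\wedge\e^x$ is bounded and Lipschitz, and $G$ is independent of $\bX$. Consequently,
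 \begin{equation}\label{eq:accept}
  \E\big|\E[\alpha_{\id}(\bX,\bY)\mid\bX]-\vartheta\big|\to0.
 \end{equation}

 \textbf{Proposed angle.} Let $\phi$ be the angle between $\bX$ and $\bY$, and set $\delta^*:=1-\cos\phi$. In probability,
 \[
  \cos\phi=\frac{r\|\bX\|+sG}{\|\bY\|}\to1,\qquad\frac{\sin^2\phi}{s^2}=\frac{\|\bU\|^2-G^2}{\|\bY\|^2}\to1,
 \]
 so that $\delta^*/h=\sin^2\phi/(h(1+\cos\phi))\to\ell^2/2$. For nonzero vectors, the triangle inequality gives
 \begin{equation}\label{eq:angle}
  \frac12\left\|\frac{\by}{\|\by\|}-\frac{\bx}{\|\bx\|}\right\|^2\le\frac{2\|\by-\bx\|^2}{\|\bx\|^2}.
 \end{equation}
 With $\bx=r\bX$ and $\by=\bY$, this reads $\delta^*\le2s^2\|\bU\|^2/(r^2\|\bX\|^2)$. For $d\ge5$, we have $\E\|\bU\|^4=d(d+2)$ and $\E\|\bX\|^{-4}=1/((d-2)(d-4))$. Thus $\delta^*/h$ is bounded in $L^2$, and so it converges to $\ell^2/2$ in $L^1$.

 \textbf{Conclusion.} The variable $\delta$ equals $\delta^*$ if the proposal is accepted and $0$ otherwise. Hence $\E[\delta^2]=O(h^2)$, and by \eqref{eq:accept},
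 \[
  \E\left|\frac{\E[\delta\mid\bX]}h-\frac{\ell^2\vartheta}2\right|
  \le\E\left|\frac{\delta^*}h-\frac{\ell^2}2\right|+\frac{\ell^2}2\,\E\big|\E[\alpha_{\id}(\bX,\bY)\mid\bX]-\vartheta\big|\to0.
 \]
 Proposition~\ref{prop:sphere} applies with $v=\ell^2\vartheta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:MTM}}\label{sec:proof3}

\begin{proof}[Proof of Theorem~\ref{thm:MTM}]
 For $\gamma>0$, Gaussian integration gives
 \[
  \E_\bx\big[\e^{-\gamma\|\bY_1\|^2/2}\big]=(1+\gamma\sigma_d^2)^{-d/2}\exp\left(-\frac{\gamma\|\bx\|^2}{2(1+\gamma\sigma_d^2)}\right).
 \]
 Divide this expression at $\gamma=2\beta$ by its square at $\gamma=\beta$. With $u=\beta\sigma_d^2$, we obtain
 \[
  \E_\bx[W_1^2]=\left(\frac{(1+u)^2}{1+2u}\right)^{d/2}\e^{\theta\|\bx\|^2},\qquad\theta:=\frac{\beta u}{(1+u)(1+2u)}<\frac12.
 \]
 Since $\E[\e^{\theta\|\bX\|^2}]=(1-2\theta)^{-d/2}$, it follows that $\E[W_1^2]=\varrho_1(d)^2$. By \eqref{eq:CS},
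 \begin{equation}\label{eq:eps}
  \varepsilon_{N_d}\le\varrho_1(d)/N_d^{1/2}.
 \end{equation}
 By Proposition~\ref{prop:compare}, the left side of \eqref{eq:bound1} equals $d^{2\tau}\varepsilon_{N_d}$, and that of \eqref{eq:bound2} is at most $2d^{2\tau}\varepsilon_{N_d}$. This proves both bounds.

 Parts 1 and 2 follow from \eqref{eq:rho_asymp}. Indeed, $\log\varrho_1(d)$ converges if $\tau\ge1/2$, while it tends to infinity and is $o(d)$ if $\tau<1/2$.

 For part 3, fix $t>0$. By Proposition~\ref{prop:compare}(c), we can couple $Z_{d,\MTM}$ and $Z_{d,\id}$ so that they are equal on $[0,t]$ except with probability at most $2td^{2\tau}\varepsilon_{N_d}$. This tends to $0$ by assumption, so Theorem~\ref{thm:scaling} gives the result.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:N}}\label{sec:proof4}

\begin{proof}[Proof of Corollary~\ref{cor:N}]
 By \eqref{eq:eps}, $\varepsilon_{N_d}\to0$. Arguing along subsequences, we may assume that $N_d>\e^d$ for all $d$, or that $N_d\le\e^d$ for all $d$. Theorem~\ref{thm:MTM} covers the first case, because $\log\varrho_1(d)=o(d)$.

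 In the second case, we check \eqref{eq:conditions} for MTM. Write the candidates as $\bX+\sigma_d\bU_i$, where the $\bU_i$ are standard normal and independent of $\bX$, and let $S:=\max_i\|\bU_i\|^2$. Markov's inequality for $\e^{\|\bU_i\|^2/4}$ and a union bound give
 \[
  \P(S>x)\le N_d\,2^{d/2}\e^{-x/4}\le\e^{2d-x/4},
 \]
 so $\E[S^2]=O(d^2)$. By \eqref{eq:angle}, $\delta\le2\sigma_d^2S/\|\bX\|^2$. Hence there is a constant $M$ such that $\E[\delta^2]\le Mh^2$ for large $d$, both for MTM and, by the proof of Theorem~\ref{thm:scaling}, for the ideal scheme.

 Truncating $\delta/h$ at a level $A>0$ thus changes it by at most $M/A$ in $L^1$, under either kernel. Applying Proposition~\ref{prop:compare}(c) to the truncated variable gives
 \[
  \E\big|\E_{\MTM}[\delta/h\mid\bX]-\E_{\id}[\delta/h\mid\bX]\big|\le2A\,\varepsilon_{N_d}+2M/A.
 \]
 Let $d\to\infty$ and then $A\to\infty$. We conclude that MTM satisfies \eqref{eq:conditions} with the same $v$ as the ideal scheme, and Proposition~\ref{prop:sphere} applies. The two special cases follow from \eqref{eq:rho_asymp}.
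\end{proof}

\end{document}
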